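# Convergence Rates of Unit Stratified Sampling: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Šmíd (2012) stated that unit stratified sampling approximates the expectation of a Lipschitz function of a $k$-dimensional vector at the rate $n^{-(1/2+(1-a)/k)}$, where $a\in[0,1]$ controls the derivatives of the conditional quantile functions, and that stochastic programs almost inherit this rate. We show that both statements are false for every $k\ge2$ and $a<1$, because a term due to dependence between the components is missing. We give a short proof of both with this term restored. The stated rates follow if the components are independent, if $a=1$, or if the conditional quantiles are uniformly Lipschitz in the conditioning variables. For expectations, our condition on the missing term is necessary and sufficient for the rate in mean square and, for bounded vectors, for the rate in probability.

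**Keywords:** Stratified sampling, inverse transform, sample average approximation.

**JEL classification:** C44
**AMS classification:** 90C15, 65C05

## 1. Introduction

An expectation in a stochastic program usually has to be replaced by an average over finitely many scenarios. *Unit stratified sampling* (USS) obtains the scenarios by cutting the unit cube into equal subcubes, drawing one point from each, and applying the inverse transform. For the uniform distribution, the method goes back to Dupač [5] and Haber [7]. Šmíd [15] treated square integrable vectors whose conditional quantile functions have derivatives at most $C\min(u,1-u)^{-a}$. His Theorem 8 asserts the error $O_P(r_n)$ for Lipschitz integrands, where
$$r_n=n^{-\left(\frac12+\frac{1-a}{k}\right)}.$$
His Theorem 13 asserts the loss $o_P(r_nn^\delta)$, for every $\delta>0$, for Lipschitz programs with a compact feasible set, under two further restrictions.

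**These theorems cannot be proved as stated: both are false when $k\ge2$ and $a<1$** (Examples 8 and 11). We therefore prove corrected versions. Under the hypotheses of [15], Theorems 2 and 9 give error bounds containing one additional term $d_n$. The rates of [15] follow whenever $d_n=O(n^{-(1-a)/k})$. This covers independent components, for which the argument of [15] is sound, and the dependent cases listed in Remark 3. Proposition 6 shows in what sense the condition is necessary.

The proofs are shorter than the original ones. The variance computation in [15] separates $a<1$ from $a=1$ and treats boundary, interior and middle strata one by one. Here a single comparison with the logit function covers all cases. For stochastic programs, symmetrization replaces Bennett's inequality and the estimates built on it. It also removes the two further restrictions, a boundedness assumption and $a\ge1-k/2$.

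Most of our tools are known, although we prove what we use. The reduction of the variance to the spread within strata appears in Corlay and Pagès [4, Proposition 3.1] and, in two-point form, in Abramowicz and Seleznjev [1]. Amici, Shashaani and Jain [2] obtain rates when the integrand composed with the inverse transform is Lipschitz, and for certain integrands of normal or exponential inputs. In quasi-Monte Carlo, the regularity of the inverse transform is studied by Basu and Owen [3], and the logit function serves as an example of admissible boundary growth in Liu [10]. For the passage from pointwise rates to programs, see [8, 9]. Our contribution is the comparison in Lemma 1, the identification of $d_n$, and the counterexamples.

## 2. The one-dimensional estimate

We write $\|Z\|=(\mathbb EZ^2)^{1/2}$. Fix $C>0$ and $0\le a\le1$, and let $Q$ be a differentiable quantile function with
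$$Q'(u)\le C\min(u,1-u)^{-a},\qquad 0<u<1.\tag{1}$$
Put $\ell(w)=\log\frac{w}{1-w}$.

**Lemma 1.** *For integers $0\le j<m$ and all $s,t\in(0,1)$,*
$$\Big|Q\Big(\frac{j+s}{m}\Big)-Q\Big(\frac{j+t}{m}\Big)\Big|\le Cm^{a-1}|\ell(s)-\ell(t)|.\tag{2}$$
*If $s,t$ are independent and uniform on $(0,1)$, then $\|\ell(s)-\ell(t)\|\le3$.*

*Proof.* For $w\in(0,1)$ and $u=(j+w)/m$ we have $\min(u,1-u)\ge w(1-w)/m$. Since $a\le1$,
$$0\le\frac{d}{dw}Q\Big(\frac{j+w}{m}\Big)\le\frac{Cm^{a-1}}{w(1-w)}=Cm^{a-1}\ell'(w),$$
and (2) follows by Cauchy's mean value theorem. For uniform $s$, both $-\log s$ and $-\log(1-s)$ are standard exponential. Hence $\|\ell(s)-\ell(t)\|\le2\|\log s-\log t\|=2\sqrt2<3$. □

## 3. Several dimensions

Let $X=(X_1,\dots,X_k)$ have finite second moments, and write $x_{<\lambda}=(x_1,\dots,x_{\lambda-1})$. Let $F_\lambda(\cdot|x)$ be a regular conditional distribution function of $X_\lambda$ given $X_{<\lambda}=x$, and let $Q_\lambda(\cdot|x)$ be its quantile function. For $\lambda=1$ there is no conditioning. Throughout, we make the assumption of [15, Theorem 8]:

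**(Q)** Every $Q_\lambda(\cdot|x)$ is differentiable and satisfies (1), with the same $C$ and $a$.

We call $g:\mathbb R^k\to\mathbb R$ *$K$-Lipschitz* if $|g(x)-g(y)|\le K|x-y|_1$, where $|\cdot|_1$ is the $l_1$ norm.

### 3.1. The inverse transform

The inverse of Rosenblatt's transformation [14] is the map $T:(0,1)^k\to\mathbb R^k$ defined recursively by
$$T_\lambda(u)=Q_\lambda\big(u_\lambda\,|\,T_{<\lambda}(u)\big).$$
By right continuity, $Q_\lambda(v|x)\le t$ is equivalent to $v\le F_\lambda(t|x)$. Thus $T$ is Borel. Moreover, for $V$ uniform on the cube, $T_\lambda(V)$ has the conditional distribution function $F_\lambda(\cdot|T_{<\lambda}(V))$ given $V_{<\lambda}$. By induction on $\lambda$, $T(V)$ is distributed as $X$.

### 3.2. The estimate and its rate

Put $m=\lfloor n^{1/k}\rfloor$ and $N=m^k$, so that $2^{-k}n\le N\le n$. Cut the unit cube into $N$ subcubes of side $1/m$. Let $U^{(1)},\dots,U^{(N)}$ be independent, with $U^{(i)}$ uniform on the $i$-th subcube, and put $Y^{(i)}=T(U^{(i)})$. The USS estimate and its error are
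$$C_n(g)=\frac1N\sum_{i=1}^Ng(Y^{(i)}),\qquad\gamma_n(g)=C_n(g)-\mathbb Eg(X).$$
By Section 3.1, $\mathbb E\gamma_n(g)=0$.

Let $(\tilde U^{(i)},\tilde Y^{(i)})_{i\le N}$ be an independent copy of the sample. Choose an index $I$ uniformly from $\{1,\dots,N\}$, independently of both samples, and write $U,\tilde U,Y,\tilde Y$ for the points with index $I$. Both $Y$ and $\tilde Y$ are distributed as $X$. Define
$$B_\lambda=Q_\lambda(\tilde U_\lambda|Y_{<\lambda})-Q_\lambda(\tilde U_\lambda|\tilde Y_{<\lambda}),\qquad d_n=\sum_{\lambda=1}^k\|B_\lambda\|.$$
So $d_n$ measures how far a conditional quantile moves when only its conditioning variables are resampled within the stratum. The condition missing from [15] is

**(D)** $d_n=O(n^{-(1-a)/k})$.

**Theorem 2 (convergence rate).** *Assume (Q). For every $K$-Lipschitz $g$ and every $n$,*
$$\|\gamma_n(g)\|\le\frac{K}{\sqrt{2N}}\big(3kCm^{a-1}+d_n\big).\tag{3}$$
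*If (D) also holds, then $\|\gamma_n(g)\|=O(r_n)$ and $\gamma_n(g)=O_P(r_n)$.*

**Remark 3.** Under (Q), condition (D) holds in each of the following cases:

(i) the components of $X$ are independent, in particular if $k=1$;

(ii) $a=1$, whatever the dependence;

(iii) there is a constant $\Lambda$ with $|Q_\lambda(u|x)-Q_\lambda(u|y)|\le\Lambda|x-y|_1$ for all $\lambda,u,x,y$.

Both statements rest on an estimate of the spread within a stratum,
$$s_n=\sum_{\lambda=1}^k\|Y_\lambda-\tilde Y_\lambda\|.$$

**Proposition 4.** *Under (Q), $\|Y_\lambda-\tilde Y_\lambda-B_\lambda\|\le3Cm^{a-1}$ for each $\lambda$. Consequently, $|s_n-d_n|\le3kCm^{a-1}$.*

*Proof (Proposition 4).* We have
$$Y_\lambda-\tilde Y_\lambda-B_\lambda=Q_\lambda(U_\lambda|Y_{<\lambda})-Q_\lambda(\tilde U_\lambda|Y_{<\lambda}).$$
Here $U_\lambda=(j+s)/m$ and $\tilde U_\lambda=(j+t)/m$ with the same $j$, and $s,t$ are independent and uniform. The right side of (2) depends on neither $j$ nor $Q$, so Lemma 1 gives the first claim. The second follows by the triangle inequality. □

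*Proof (Theorem 2).* The variance of a random variable is half the mean square difference of two independent copies. Therefore
$$\|\gamma_n(g)\|^2=\frac1{N^2}\sum_{i=1}^N\operatorname{var}g(Y^{(i)})=\frac{\|g(Y)-g(\tilde Y)\|^2}{2N}\le\frac{K^2s_n^2}{2N}.\tag{4}$$
Proposition 4 gives (3), and Chebyshev's inequality gives the rate in probability. □

*Proof (Remark 3).* In case (i), $d_n=0$. In case (ii), $s_n\le2\sum_\lambda\|X_\lambda\|$, so $d_n$ is bounded by Proposition 4. In case (iii), put $\sigma_\lambda=\sum_{\mu\le\lambda}\|Y_\mu-\tilde Y_\mu\|$. Then $\|B_\lambda\|\le\Lambda\sigma_{\lambda-1}$, so
$$\sigma_\lambda\le(1+\Lambda)\sigma_{\lambda-1}+3Cm^{a-1},\qquad\sigma_0=0.$$
Hence $s_n=\sigma_k=O(m^{a-1})$, and Proposition 4 gives (D). □

**Remark 5.** In cases (i) and (iii), the same proof gives a better rate when $a>0$. Put $j^*=\min(j+1,m-j)$. Since $j+w\ge(j+1)w$ and $m-j-w\ge(m-j)(1-w)$, the proof of Lemma 1 may start from $\min(u,1-u)\ge j^*w(1-w)/m$. This multiplies the right side of (2) by $(j^*)^{-a}$. In Proposition 4, $j$ is uniform on $\{0,\dots,m-1\}$ and independent of $(s,t)$, so $m^{a-1}$ may be replaced by
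$$\rho_m=m^{a-1}\Big(\frac2m\sum_{i=1}^mi^{-2a}\Big)^{1/2}.$$
Thus $\|\gamma_n(g)\|=O(n^{-1/2}\rho_m)$. The order of $\rho_m$ is $m^{-1}$ for $a<\frac12$, $m^{-1}\sqrt{\log m}$ for $a=\frac12$, and $m^{a-3/2}$ for $a>\frac12$.

### 3.3. Necessity of the dependence term

The error in [15] occurs in its inequality (13). There, the variance of $T_\lambda(U^{(i)})$ is bounded by the mean square distance from a quantile which depends on the preceding coordinates. The mean minimizes this distance only among *constants*, so the variance of the conditional mean is lost. We now show that the loss matters. Write $\pi_\lambda(x)=x_\lambda$.

**Proposition 6 (necessity).** *Assume (Q). Condition (D) follows from either of these statements:*

*(i) $\|\gamma_n(\pi_\lambda)\|=O(r_n)$ for all $\lambda$;*

*(ii) $X$ is bounded and $\gamma_n(\pi_\lambda)=O_P(r_n)$ for all $\lambda$.*

We use the second moment argument of Paley and Zygmund [12].

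**Lemma 7.** *If $g(X)$ lies almost surely in an interval of length $H>0$ and $N\|\gamma_n(g)\|\ge H$, then*
$$\mathbb P\big[|\gamma_n(g)|\ge\tfrac12\|\gamma_n(g)\|\big]\ge\tfrac18.$$

*Proof (Lemma 7).* The variable $S=N\gamma_n(g)$ is a sum of independent centred terms bounded by $H$, and $v=\mathbb ES^2\ge H^2$. Expanding the fourth power gives $\mathbb ES^4\le3v^2+H^2v\le4v^2$. By the Schwarz inequality,
$$\tfrac34v\le\mathbb E\big[S^2;\,S^2\ge v/4\big]\le2v\,\mathbb P[S^2\ge v/4]^{1/2}.$$
So the probability is at least $9/64$. □

*Proof (Proposition 6).* The equalities in (4) give $s_n=\sqrt{2N}\sum_\lambda\|\gamma_n(\pi_\lambda)\|$. Hence (i) implies (D) by Proposition 4.

Assume (ii). By Remark 3 we may take $k\ge2$, and then $Nr_n\ge2^{-k}$. Fix $\lambda$, let $X_\lambda$ lie in an interval of length $H$, and choose $M$ with $\mathbb P[|\gamma_n(\pi_\lambda)|\ge Mr_n]<\frac18$ for large $n$. For such $n$, Lemma 7 shows that either $\|\gamma_n(\pi_\lambda)\|<H/N\le2^kHr_n$ or $\|\gamma_n(\pi_\lambda)\|<2Mr_n$. So (i) holds. □

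**Example 8 (failure of [15, Theorem 8]).** Let $k\ge2$, let $V$ be uniform on the unit cube, and put
$$h(x)=\sum_{j\ge1}j^{-2}(-1)^{\lfloor2^jx\rfloor},\qquad X=\big(V_1,\;V_2+h(V_1),\;V_3,\dots,V_k\big).$$
The vector $X$ is bounded. We have $Q_2(u|x)=u+h(x)$ and $Q_\lambda(u|x)=u$ for $\lambda\ne2$. Thus (Q) holds with $C=1$ and every $a\in[0,1]$.

Take $n=2^{kl}$, so that $m=2^l$ and $N=n$. For a uniform point $x$ of a dyadic interval of length $2^{-l}$, the signs $(-1)^{\lfloor2^jx\rfloor}$ are constant for $j\le l$, and independent and symmetric for $j>l$. So in every stratum the second component has variance at least $\sum_{j>l}j^{-4}\ge(l+1)^{-4}$. It follows that $\|\gamma_n(\pi_2)\|\ge n^{-1/2}(l+1)^{-2}$. For large $l$, Lemma 7 gives
$$\mathbb P\Big[|\gamma_n(\pi_2)|\ge\tfrac12n^{-1/2}(l+1)^{-2}\Big]\ge\tfrac18.\tag{5}$$
Since $l$ is logarithmic in $n$, the error is not $O_P(n^{-1/2-\varepsilon})$ for any $\varepsilon>0$. In particular, it is not $O_P(r_n)$ for any $a<1$.

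## 4. Approximation of stochastic programs

Consider the problem of minimizing $W(\xi)=\mathbb Eg(\xi,X)$ over $\xi\in\mathcal X$, and its USS approximation, which minimizes $C_n(g(\xi,\cdot))$ over $\mathcal X$. We assume:

(a) $\mathcal X\subset\mathbb R^r$ is nonempty and compact;

(b) $g(\xi,\cdot)$ is $K$-Lipschitz for every $\xi\in\mathcal X$;

(c) $g(\cdot,x)$ is $L$-Lipschitz in the Euclidean norm for every $x\in\mathbb R^k$.

Both objectives are continuous, so both problems have solutions. Assumption (d) of [15], that $|g(\xi,x)-W(\xi)|$ is uniformly bounded, will not be needed.

### 4.1. The expected loss

Let $\hat\xi$ solve the original problem, and let $\dot\xi_n$ be any measurably chosen solution of the approximate one. The *expected loss* is $\eta_n=W(\dot\xi_n)-W(\hat\xi)$. Write $\gamma_n(\xi)=\gamma_n(g(\xi,\cdot))$. As $\dot\xi_n$ minimizes $W+\gamma_n$, we obtain the standard bound (cf. [13])
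$$0\le\eta_n\le\gamma_n(\hat\xi)-\gamma_n(\dot\xi_n)\le2\sup_{\xi\in\mathcal X}|\gamma_n(\xi)|.\tag{6}$$

### 4.2. The rate of the loss

**Theorem 9.** *Assume (Q) and (a)–(c). There is a constant $c$ such that, for all $n\ge2$,*
$$\mathbb E\eta_n\le c\sqrt{\frac{\log n}{n}}\,\big(n^{-(1-a)/k}+d_n\big).\tag{7}$$
*If (D) also holds, in particular in the cases of Remark 3, then $\eta_n=o_P(r_nn^\delta)$ for every $\delta>0$.*

The proof needs one maximal inequality. It combines classical symmetrization (see Giné and Zinn [6]) with the finite class bound of Massart [11].

**Lemma 10.** *If $g_1,\dots,g_M$ are $K$-Lipschitz, then*
$$\mathbb E\max_{j\le M}|\gamma_n(g_j)|\le Ks_n\sqrt{\frac{2\log(2M)}{N}}.$$

*Proof (Lemma 10).* Put $b_{ij}=g_j(Y^{(i)})-g_j(\tilde Y^{(i)})$. Then $N\gamma_n(g_j)$ is the conditional expectation of $\sum_ib_{ij}$ given the first sample. Exchanging $Y^{(i)}$ with $\tilde Y^{(i)}$ preserves the joint law and changes the sign of $b_{ij}$ for all $j$. So, for independent symmetric signs $\varepsilon_i$ independent of the samples, Jensen's inequality gives
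$$N\,\mathbb E\max_j|\gamma_n(g_j)|\le\mathbb E\max_j\Big|\sum_i\varepsilon_ib_{ij}\Big|.$$

Fix both samples. Let $\mu$ be the mean of the last maximum over the signs, and put $R^2=K^2\sum_i|Y^{(i)}-\tilde Y^{(i)}|_1^2$, so that $\sum_ib_{ij}^2\le R^2$ for each $j$. For $t>0$, Jensen's inequality and $\cosh z\le e^{z^2/2}$ give
$$e^{t\mu}\le2\sum_j\prod_i\cosh(tb_{ij})\le2Me^{t^2R^2/2}.$$
Taking logarithms and optimizing over $t$ yields $\mu\le R\sqrt{2\log(2M)}$. Finally, $\mathbb ER\le\|R\|\le K\sqrt N\,s_n$. □

*Proof (Theorem 9).* By (a), there are $M=O(n^{2r})$ points of $\mathcal X$ such that every point of $\mathcal X$ is within $n^{-2}$ of one of them. By (c), $\gamma_n(\cdot)$ is $2L$-Lipschitz. Hence (6), (b) and Lemma 10 give
$$\mathbb E\eta_n\le2Ks_n\sqrt{\frac{2\log(2M)}{N}}+4Ln^{-2}.$$
Proposition 4 and $n^{-2}\le r_n$ now give (7). Under (D), $\mathbb E\eta_n=O(r_n\sqrt{\log n})$, and Markov's inequality completes the proof. □

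**Example 11 (failure of [15, Theorem 13]).** Take $X$ from Example 8, so that $\mathbb EX_2=\frac12$ and $|X_2-\frac12|<3$. Let $\varphi(x)$ be $x_2-\frac12$ truncated to $[-3,3]$. For an even integer $p\ge2$, put
$$\mathcal X=[-1,1],\qquad g(\xi,x)=\xi\varphi(x)+\xi^p/p.$$
Assumptions (a)–(c) hold with $K=1$ and $L=4$. So do the two further restrictions of [15], since $|g(\xi,x)-W(\xi)|\le3$ and $k\ge2$.

Here $W(\xi)=\xi^p/p$, while the approximate objective is $\xi\gamma_n(\pi_2)+\xi^p/p$. The latter has a unique minimizer, and
$$\eta_n=\frac1p\min\big(1,|\gamma_n(\pi_2)|^{p/(p-1)}\big).$$
Given $\varepsilon>0$, choose $p$ with $\frac{p}{2(p-1)}<\frac12+\varepsilon$. By (5), $\eta_n$ is not $O_P(n^{-1/2-\varepsilon})$. For $a<1$, taking $\varepsilon=\delta=\frac{1-a}{2k}$ contradicts the assertion $\eta_n=o_P(r_nn^\delta)$.

## 5. Conclusion

For $k\ge2$, bounds on the derivatives of the conditional quantile functions do not by themselves guarantee that USS improves the Monte Carlo exponent $1/2$. The dependence on the conditioning variables must be controlled as well. Under (Q) and (D), the rate of [15] for expectations follows from one derivative comparison and the two-point formula for the variance. Programs satisfying (a)–(c) inherit it up to a factor $\sqrt{\log n}$.
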